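\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{A Short Proof of Age Optimality in Energy Harvesting Two-hop Networks: Offline and Online Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source reporting to a destination through a half-duplex relay is studied. Both nodes harvest energy into infinite batteries, and the two hops have fixed service times $d$ and $\bar d$. Arafa and Ulukus showed that, under unit-rate Poisson energy arrivals and centralized control, a {\it best effort} uniform policy is optimal {\it online}, with long term average age of information $\max\{\frac12+d+\bar d,\frac32(d+\bar d)\}$. A short self-contained proof of this theorem is given, valid both in expectation and almost surely. It rests on one count: whenever a node is found empty, the number of updates skipped so far equals that node's energy deficit, no matter which node caused them. No auxiliary policy, renewal argument or hitting time analysis is needed. The same authors' solution of feasible {\it offline} instances is recovered from one summation by parts, with a small correction to the time origin in their two-hop reduction.
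\end{abstract}

\section{Introduction}

The {\it age of information} (AoI) measures how old the freshest measurement held by a destination is \cite{kaul}. A transmitter that lives on harvested energy keeps the age low by spacing its updates evenly. With an infinite battery, a natural rule is to attempt an update periodically, at the highest sustainable rate, and to skip the attempt if energy is missing. Reference \cite{au} shows that this rule is optimal in a two-hop network with fixed service times and unit-rate Poisson energy arrivals, and it also solves the offline problem. The difficulty in the online result is that the batteries may have zero drift, so that they empty infinitely often, and that they are coupled, since an outage at one node saves energy at the other.

The proofs we know of follow the battery from one outage to the next. Reference \cite{yww} shows, for a single sensor, that a vanishing fraction of the attempts fail, using martingales and hitting times of a random walk. Reference \cite{wyw} combines this with the geometric law of the outage lengths to prove age optimality on one hop with zero service time. For two hops, \cite{au} passes to an auxiliary policy that discards stored energy at every outage, splits time into runs of successes and failures, and appeals to the argument of \cite{yww} to count the runs. Reference \cite{feng}, which treats one hop with erasures, takes a limit over a family of renewal policies that also discard energy. The offline solution of \cite{au}, which builds on \cite{bacinoglu, au-conf}, is derived through five lemmas and a series of exchange arguments.

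In this paper, we prove the online theorem \cite[Lemma~7 and Theorem~4]{au} directly; the whole proof is in Section~\ref{sec_on}, which can be read right after the model. For the lower bound, we note that each update cuts at most one fixed triangle out of the region below a suitable age level. For achievability, we look at a single failed attempt. The arrivals at the empty node {\it alone} determine how many attempts have failed so far, and limit how long the current outage has lasted. A union bound then shows that failures are few and outages are short. This gives convergence in expectation and almost surely at the same time, together with a rate. We use only Markov's inequality, the Borel--Cantelli lemma and the law of large numbers. For completeness, we also recover the offline results \cite[Theorems~1--3]{au} for feasible instances, by writing the optimal schedule down and checking it with one inequality. The last of these results requires a shift of the time origin, which we explain after Theorem~\ref{thm_2hop}.

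We note that the policies and the optimal values are those of \cite{au}, and that our ingredients have precedents. The count of failures is a form of the classical reflection formula for the idle time of a queue \cite{loynes}. For one transmitter and a coding problem, \cite{fong} bounds the number of best effort failures through an exponential bound on the energy deficit. Our lower bound is a pathwise form of the usual Lagrangian argument for age under a rate constraint, see, e.g., \cite{sun}; the time spent below an age level is also used in \cite{li}. The offline schedule uses the familiar taut string picture \cite{zafer}, and its verification is the sufficiency half of the KKT conditions \cite{boyd}. What we add is the observation that the count decouples the two nodes, so that the age can be bounded by the number of failures times the longest outage, with no analysis of the battery processes.

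\section{System Model and Problem Formulation}

We use the model of \cite{au}. Update $i$ is generated and sent by the source at time $t_i\geq0$, and is forwarded by the relay at time $\bar t_i$. The two transmissions last $d>0$ and $\bar d>0$ time units, and each costs its sender one energy packet. Batteries are infinite. Data causality and half-duplex operation are expressed by
\begin{align}
t_i+d\leq\bar t_i,\qquad \bar t_i+\bar d\leq t_{i+1}. \label{eq_order}
\end{align}
The age is $a(t)\triangleq t-u(t)$, where $u(t)$ is the generation time of the last update delivered by time $t$, and $u(t)=0$ before the first delivery. We write
\begin{align}
A_T\triangleq\int_0^Ta(t)\,dt,\qquad D\triangleq d+\bar d.
\end{align}

\subsection{The Offline Setting}

The source and the relay each receive $N\geq1$ packets, at known times $0\leq s_1\leq\dots\leq s_N$ and $0\leq\bar s_1\leq\dots\leq\bar s_N$, and $N$ updates must be delivered by time $T$. The problem, assumed feasible, is
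\begin{align}
\min_{{\bm t},\bar{\bm t}}~A_T\quad\mbox{s.t.}\quad(\ref{eq_order}),\quad t_i\geq s_i,\quad\bar t_i\geq\bar s_i,\quad\bar t_N+\bar d\leq T. \label{opt_off}
\end{align}

\subsection{The Online Setting}

Each node starts with one packet, and harvests further packets according to a Poisson process of unit rate. The two processes are independent in \cite{au}; we will not need this. A controller observes both of them causally. A policy is feasible if it satisfies (\ref{eq_order}) and a node transmits only when its battery holds a packet just beforehand. The problem is to find
\begin{align}
\rho\triangleq\inf_{\text{feasible policies}}~\limsup_{T\rightarrow\infty}\frac1T\mathbb E[A_T], \label{opt_on}
\end{align}
and a policy that attains it.

\section{The Offline Problem}

\subsection{The Single-User Channel}

Consider first one hop with service time $D$ and energy arrival times $r_1,\dots,r_N\geq0$. Put $t_0\triangleq0$ and $t_{N+1}\triangleq T-D$, and define the gaps $g_i\triangleq t_i-t_{i-1}$. Integrating the age between deliveries gives $2A_T=\sum_{i=1}^{N+1}(g_i+D)^2-ND^2$. The gaps have a fixed sum, so the problem is
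\begin{align}
\min_{\bm t}~\sum_{i=1}^{N+1}g_i^2\quad\mbox{s.t.}\quad t_i\geq r_i~(1\leq i\leq N),\quad g_i\geq D~(2\leq i\leq N),\quad g_{N+1}\geq0. \label{opt_su}
\end{align}
The following lemma is a test for optimality.

\begin{lemma} \label{lem_test}
Let ${\bm t}^*$ be feasible in (\ref{opt_su}), with gaps $g_i^*$. Suppose that $w_1\geq\dots\geq w_{N+1}$ satisfy:
\begin{enumerate}
\item $w_i>w_{i+1}$ only if $t_i^*=r_i$;
\item $g_1^*=w_1$, $g_{N+1}^*=w_{N+1}$, and $g_i^*=\max\{w_i,D\}$ for $2\leq i\leq N$.
\end{enumerate}
Then ${\bm t}^*$ is the unique optimal solution.
\end{lemma}

\begin{Proof}
Let ${\bm t}$ be feasible. If $g_i^*\neq w_i$, then $w_i<g_i^*=D\leq g_i$. Using this, and then summing by parts,
\begin{align}
\sum_{i=1}^{N+1}g_i^*(g_i-g_i^*)\geq\sum_{i=1}^{N+1}w_i(g_i-g_i^*)=\sum_{i=1}^N(w_i-w_{i+1})(t_i-t_i^*)\geq0.
\end{align}
Hence $\sum_ig_i^2\geq\sum_i(g_i^*)^2+\sum_i(g_i-g_i^*)^2$.
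\end{Proof}

Let $c_0,\dots,c_{N+1}$ be the heights of the upper convex hull of the points
\begin{align*}
(0,0),~(1,r_1),~\dots,~(N,r_N),~(N+1,T-D),
\end{align*}
and let $\gamma_i\triangleq c_i-c_{i-1}$. These slopes are non-increasing, and $\gamma_i>\gamma_{i+1}$ only at a vertex, where $c_i=r_i$.

\begin{theorem} \label{thm_su}
If (\ref{opt_su}) is feasible, then its unique optimal solution is as follows.
\begin{itemize}
\item[(a)] If $\gamma_1\geq D$, then $g_i^*=\max\{\gamma_i,D\}$ for $1\leq i\leq N$.
\item[(b)] If $\gamma_1<D$, then $t_i^*=\beta+(i-1)D$ for $1\leq i\leq N$, where
\begin{align}
\beta\triangleq\max\left\{\frac{T-ND}{2},\,b\right\},\qquad b\triangleq\max_{1\leq k\leq N}\{r_k-(k-1)D\}.
\end{align}
\end{itemize}
\end{theorem}

The proof consists of exhibiting the numbers $w_i$, and is in Appendix~\ref{app_su}. Appendix~\ref{app_match} translates the statement into the form of \cite[Theorems~1 and 2]{au}.

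\subsection{The Two-Hop Network}

\begin{theorem} \label{thm_2hop}
Let (\ref{opt_off}) be feasible, and let ${\bm t}^*$ be given by Theorem~\ref{thm_su} with $r_i=\max\{s_i,\bar s_i-d\}$ and $D=d+\bar d$. Then $t_i=t_i^*$, $\bar t_i=t_i^*+d$ is optimal in (\ref{opt_off}).
\end{theorem}

\begin{Proof}
In any feasible schedule, postpone each $t_i$ to $\bar t_i-d$. The constraints still hold, the delivery times are unchanged, and no time stamp becomes older, so $a(t)$ does not increase for any $t$. With $\bar t_i=t_i+d$, the age curve and the constraints are those of the single-user channel with the stated parameters.
\end{Proof}

We note that, in terms of the relay's times $\bar t_i$, the arrival times become $\max\{\bar s_i,s_i+d\}$ and the deadline becomes $T+d$. This is the substitution in \cite[Theorem~3]{au}. The origin, however, must move as well, to $\bar t_0=d$. Section~\ref{sec_num} shows that leaving it at $0$ can give a suboptimal schedule.

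\section{The Online Problem} \label{sec_on}

Define
\begin{align}
\tau\triangleq\max\{1,D\},\qquad\rho^*\triangleq D+\frac\tau2=\max\left\{\frac12+d+\bar d,~\frac32(d+\bar d)\right\}.
\end{align}
We first show that no policy does better than $\rho^*$, and then that the best effort policy attains it.

\begin{lemma} \label{lem_lb}
In the online setting, every feasible policy satisfies $\liminf_{T\rightarrow\infty}\mathbb E[A_T]/T\geq\rho^*$, and $\liminf_{T\rightarrow\infty}A_T/T\geq\rho^*$ a.s.
\end{lemma}

\begin{Proof}
Let $N(T)$ be the number of deliveries by time $T$. The age grows with unit slope, from $0$ initially, and from a value of at least $D$ after each delivery. The area that lies above the age curve and below the level $D+\tau$ is therefore at most $(D+\tau)^2/2$ before the first delivery, plus $\tau^2/2$ per delivery. Thus,
\begin{align}
A_T\geq(D+\tau)T-\frac{\tau^2}{2}N(T)-\frac{(D+\tau)^2}{2}. \label{eq_lb}
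\end{align}
By (\ref{eq_order}), $N(T)\leq T/D$. Also, $N(T)$ is at most one plus the number of arrivals at the source in $[0,T)$. Hence $\mathbb E[N(T)]\leq1+T/\tau$ and, by the law of large numbers, $\limsup_{T\rightarrow\infty}N(T)/T\leq1/\tau$ a.s. Substituting in (\ref{eq_lb}) gives both claims.
\end{Proof}

\begin{definition}[Best Effort Uniform Policy \cite{au}] \label{def_be}
Call the time $k\tau$ epoch $k$, for $k=0,1,\dots$. If both batteries are nonempty just before an epoch, the source sends an update at that epoch and the relay forwards it upon reception. Otherwise the epoch is silent, and no energy is spent.
\end{definition}

This policy is feasible since $\tau\geq D$, and epoch $0$ is not silent. Let $F_k$ be the number of silent epochs among $0,\dots,k$. Let $Y_k$ be the length of the current outage, so that $k-Y_k$ is the last non-silent epoch up to $k$. Let $S_k$ and $\bar S_k$ be the numbers of packets harvested in $[0,k\tau)$ by the source and the relay. The next lemma is the key step.

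\begin{lemma} \label{lem_count}
Under the policy of Definition~\ref{def_be}, if the source is empty just before epoch $k$, then
\begin{align}
S_{k-Y_k}=S_k=k-F_k.
\end{align}
If the relay is empty, the same holds with $\bar S$ in place of $S$.
\end{lemma}

\begin{Proof}
So far $k+1-F_k$ updates have been sent, and they have used all $1+S_k$ packets of the empty node. The last of them was sent at epoch $k-Y_k$, so the node had received that many packets before that epoch. Therefore $1+S_k=k+1-F_k\leq1+S_{k-Y_k}\leq1+S_k$.
\end{Proof}

We now have the main result.

\begin{theorem} \label{thm_on}
In the online setting, with unit-rate Poisson arrivals at both nodes, the policy of Definition~\ref{def_be} satisfies $\mathbb E[A_T]/T\rightarrow\rho^*$, and $A_T/T\rightarrow\rho^*$ a.s. It is therefore optimal, and $\rho=\rho^*$. Moreover, for fixed $D$, $\mathbb E[A_T]\leq\rho^*T+O(\sqrt T\log^{3/2}T)$.
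\end{theorem}

\begin{Proof}
On $[k\tau+D,(k+1)\tau+D)$ the age is $t-(k-Y_k)\tau$, and its integral is $\tau\rho^*+\tau^2Y_k$. With $n\triangleq\lfloor T/\tau\rfloor$, summing over $0\leq k\leq n$ and adding the area over $[0,D)$ gives
\begin{align}
A_T\leq\frac{D^2}{2}+(T+\tau)\rho^*+\tau^2Z_n,\qquad Z_n\triangleq\sum_{k=1}^nY_k\leq F_n\max_{k\leq n}Y_k, \label{eq_ub}
\end{align}
where the last inequality holds because $Y_k=0$ unless epoch $k$ is silent.

Let $n\geq2$, $f\triangleq\sqrt{6n\log n}$ and $y\triangleq\lceil3\log n\rceil$. The variable $S_k$ is Poisson with mean $k\tau\geq k$. Markov's inequality for $e^{-\theta S_k}$, with $\theta=f/n$, and the bound $1-e^{-\theta}\geq\theta-\theta^2/2$ give
\begin{align}
\mathbb P(S_k\leq k-f)\leq e^{\theta(k-f)-k(1-e^{-\theta})}\leq e^{-\theta f+n\theta^2/2}=n^{-3},\quad1\leq k\leq n.
\end{align}
We also have
\begin{align}
\mathbb P(S_k=S_{k-y})=e^{-y\tau}\leq n^{-3},\quad y\leq k\leq n.
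\end{align}
The same bounds hold for $\bar S$. So, with probability at least $1-4/n^2$, none of these at most $4n$ events occurs. In that case, Lemma~\ref{lem_count} gives $F_k<f$ and $Y_k\leq y-1$ at every silent epoch $k\leq n$. Since $F_k$ increases only at silent epochs, $F_n<f$ as well, and
\begin{align}
Z_n\leq f\cdot3\log n\leq8\sqrt n\log^{3/2}n. \label{eq_Z}
\end{align}
By the Borel--Cantelli lemma, (\ref{eq_Z}) holds for all large $n$ a.s. Since $Z_n\leq n^2$ always, we also get $\mathbb E[Z_n]\leq8\sqrt n\log^{3/2}n+4$. Substituting these two facts in (\ref{eq_ub}) gives the upper bounds, and Lemma~\ref{lem_lb} gives the matching lower bounds.
\end{Proof}

\section{Numerical Examples} \label{sec_num}

We start with the first offline example of \cite{au}, in which ${\bm s}=[2,6,7,11,13]$, $\bar{\bm s}=[1,4,9,10,15]$, $d=1$, $\bar d=2$ and $T=19$. Here ${\bm r}=[2,6,8,11,14]$, $D=3$ and ${\bm\gamma}=[3,3,\frac83,\frac83,\frac83,2]$. Theorem~\ref{thm_su}(a) gives ${\bm t}^*=[3,6,9,12,15]$, which passes the test of Lemma~\ref{lem_test} with ${\bm w}=[3,3,1,1,1,1]$ and has $A_T=75.5$. Working in the relay's times without moving the origin gives instead $\bar{\bm t}=[3.5,7,10,13,16]$, that is, ${\bm t}=[2.5,6,9,12,15]$, which has $A_T=75.75$.

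We next illustrate Lemma~\ref{lem_count}. In the first four periods, let the source harvest $2,0,0,0$ packets and the relay $0,2,1,1$. The relay is empty at epoch $1$, and $F_1=1=1-\bar S_1$. This outage saves the source a packet, so the source runs out at epoch $4$ rather than at epoch $3$. The count absorbs the interaction: $F_4=2=4-S_4$.

\section{Conclusions and Future Directions}

The optimality of best effort uniform updating in the two-hop network of \cite{au} has been derived from a triangle bound on the gain of an update, a count of packets at an empty node, and a union bound. The two arrival processes enter one at a time, so they may be dependent. No attempt has been made to optimize the logarithmic factor in the rate. The offline solution has been verified by a summation by parts.

Lemma~\ref{lem_count} uses two features of the model: no packet is lost, and the nodes spend their packets together. The first fails with finite batteries and the second may fail under decentralized control. It would be interesting to find a similar count in those settings.

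\appendices

\section{Proof of Theorem~\ref{thm_su}} \label{app_su}

Updates $k,\dots,N$ must all be served within $[r_k,T]$, so feasibility of (\ref{opt_su}) implies
\begin{align}
r_k+(N-k+1)D\leq T,\quad1\leq k\leq N. \label{eq_feas}
\end{align}
In each case we check that ${\bm t}^*$ is feasible and that Lemma~\ref{lem_test} applies.

{\it Case (a).} Let $m$ be the last index in $\{1,\dots,N\}$ with $\gamma_m\geq D$. We have $t_i^*\geq c_i\geq r_i$ for $1\leq i\leq N$, and $t_i^*=c_i$ for $i\leq m$. In particular, $g_{N+1}^*\leq\gamma_{N+1}\leq\gamma_{m+1}$. Take $w_i=\gamma_i$ for $i\leq m$, and $w_i=g_{N+1}^*$ for $i>m$. This sequence is non-increasing, satisfies condition 2, and satisfies condition 1 for $i\neq m$. It remains to check condition 1 at $m$, and that $g_{N+1}^*\geq0$. If $c_m=r_m$, both hold, since then $g_{N+1}^*=T-r_m-(N-m+1)D\geq0$ by (\ref{eq_feas}). Otherwise $\gamma_{m+1}=\gamma_m\geq D$, which forces $m=N$ and $g_{N+1}^*=\gamma_{N+1}=w_N\geq D$, and again both hold.

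{\it Case (b).} By concavity, $c_k\leq k\gamma_1$. Since $\gamma_1<D$, this gives $r_k-(k-1)D\leq\gamma_1$ and $T-ND=c_{N+1}-(N-1)D\leq2\gamma_1$. Hence
\begin{align}
0\leq r_1\leq b\leq\beta\leq\gamma_1<D. \label{eq_beta}
\end{align}
From $\beta\geq b$ we get $t_i^*\geq r_i$. By (\ref{eq_feas}), $0\leq b\leq T-ND$, so $g_{N+1}^*=T-ND-\beta$ lies in $[0,\beta]$. Thus ${\bm t}^*$ is feasible. Let $k$ attain the maximum in $b$. Take $w_i=\beta$ for $i\leq k$, and $w_i=g_{N+1}^*$ for $i>k$. Condition 2 holds by (\ref{eq_beta}). Finally, $w_k>w_{k+1}$ means that $\beta>(T-ND)/2$, whence $\beta=b$ and $t_k^*=r_k$. This is condition 1.

\section{The Algorithmic Form of Theorem~\ref{thm_su}} \label{app_match}

Reference \cite{au} uses the variables $x_i=g_i+D$. Its inter-update balancing algorithm repeatedly picks the steepest chord to the right, so it traces the upper hull and outputs $x_i^e=\gamma_i+D$. The proof of Lemma~\ref{lem_test}, with $w_i=g_i^*=\gamma_i$, shows that ${\bm x}^e$ is optimal when the service constraints are dropped.

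Theorem~1 of \cite{au} states that schedule (b) is optimal if $T<(N+1)D$. In that case (\ref{eq_feas}) gives $r_k<kD$ for all $k$, and also $T-D<(N+1)D$, so indeed $\gamma_1<D$.

Theorem~2 of \cite{au}, for $T\geq(N+1)D$, states that ${\bm x}^e$ is optimal if it is feasible. If not, the first violated service constraint has an index $n_0\leq N$, and the optimal schedule follows ${\bm x}^e$ before $n_0$ and is back-to-back from $n_0$ on. The one exception is that schedule (b) is used if $n_0=2$ and $\gamma_1>r_1$. This agrees with Theorem~\ref{thm_su}, as follows. In case (a), $m=N$ gives ${\bm x}^*={\bm x}^e$, while $m<N$ gives $n_0=m+1$ and $c_m=r_m$, so that the exception does not arise. In case (b), $N=1$ gives $\beta=\gamma_1$ and ${\bm x}^*={\bm x}^e$, while $N\geq2$ gives $n_0=2$. Then either $\gamma_1>r_1$, which is the exception, or $\gamma_1=r_1$ and $\beta=\gamma_1$ by (\ref{eq_beta}), which is the general rule.

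\end{document}
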